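# THE OPTIMAL RATE OF MARKOV CHAIN SGD WITH INTERMITTENT NODE AVAILABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Markov chain SGD with intermittent node availability, a model travels along a random walk, and each visited node applies a weighted gradient step if it is able to compute. Existing guarantees either contain a bias that does not vanish or are governed by the least available node. We determine the best rate that correction weights can achieve, up to universal constants, as an explicit function of the horizon, the mixing time, the stationary distribution and every availability rate. The upper bound comes from a weight rule that stores no gradients. The matching lower bound holds for the best iterate and for all steps in $[0,1/L]$, even when they are chosen with knowledge of the objective and of the future. The optimal rate has no bias floor, and it improves the known exponent of the horizon both for long runs and for large networks with many rarely available nodes.

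## 1 INTRODUCTION

We study the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\sum_{s\in\mathcal S}\pi(s)f_s(\mathbf x),\tag{1}$$

where $\mathcal S$ is a set of $S$ nodes and node $s$ owns the smooth, possibly non-convex function $f_s$. A token holds the model and follows a Markov chain $\{s_t\}$ with stationary distribution $\pi$.

**Markovian SGD with intermittent node availability.** In the model of Anonymous (2026), node $s$ always forwards the token, but at iteration $t$ it can compute only with probability $p_t^s$. Write $\delta_t^s$ for the indicator that it can, and $w_t^s$ for its correction weight.

> **Algorithm 1** (Anonymous, 2026). For $t=0,\dots,T-1$, move the token to $s_t$ and set
> $$\mathbf x_{t+1}=\mathbf x_t-\gamma\,\delta_t^{s_t}w_t^{s_t}\nabla f_{s_t}(\mathbf x_t).$$

For deterministic weights, their main theorem bounds the mean squared gradient norm by a term of order $T^{-1/2}$ plus a bias $\Phi^2$. The choice $w_t^s=1/p_t^s$ removes the bias, but the bound then depends on $\sup_{t,s}1/p_t^s$. Their lower bound concerns the limit $T\to\infty$ for fixed weights. It leaves open which weights are best and what rate they attain.

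**Contributions.**

- Theorem 1 gives a bound with no bias floor, under the same assumptions. Each node is charged the cheapest of three costs: ignoring it, reweighting it by its availability, or compensating for the time it has missed.
- Theorem 2 shows that no weights with steps in $[0,1/L]$ do better. Together the theorems give the minimax rate of Algorithm 1, with no logarithmic gap (Corollary 2).
- The optimal rate is never worse than the earlier bound for any fixed weights, and it can be polynomially better (Sections 3.3 and 3.4).

## 2 RELATED WORKS

### 2.1 FL with Intermittent Node Availability

In federated learning (FL), Wang & Ji (2024) learn inverse-probability weights from the participation history. Xiang et al. (2024; 2026) multiply a client's update by the time since its last participation. In the bound of Xiang et al. (2024), the heterogeneity term is already quadratic in the step size, with a constant governed by the smallest availability rate.

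Our rule combines their elapsed-time factor with two classical devices: inverse-probability weighting (Horvitz & Thompson, 1952) and the removal of rarely observed units (Crump et al., 2009). Our contribution is the combination, its analysis along a Markov chain, and the proof that it is optimal.

### 2.2 Markovian SGD

With full availability, rates of order $(\tau_{\rm mix}/T)^{1/2}$, up to logarithms, were proved by Even (2023) and Beznosikov et al. (2023). Drori & Shamir (2020) proved $T^{-1/2}$ lower bounds for SGD with independent noise. Random reshuffling, which controls the sampling order, attains $T^{-2/3}$ (Mishchenko et al., 2020). Like Anonymous (2026), we group iterations into periods, following Koloskova et al. (2024). Our variance estimate uses the coupling method of Marton (1996) and Samson (2000).

## 3 CONVERGENCE ANALYSIS

**Notations.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. The constants $c_0,c_1,C$ are positive and universal. For a random vector $X$, we write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

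### 3.1 Assumptions

The four assumptions are those of Anonymous (2026).

**Assumption 1.** The chain $\{s_t\}$ is time-homogeneous, irreducible and aperiodic, with transition matrix $M$ and $\pi M=\pi$.

Let $D(k):=\max_s d_{\rm TV}(M^k(s,\cdot),\pi)$ and $\tau_{\rm mix}:=\min\{k\ge1:D(k)\le1/4\}$. We fix an integer $\tau\ge\tau_{\rm mix}$.

**Assumption 2.** Every $\nabla f_s$ is $L$-Lipschitz, and $f(\mathbf x_0)-\inf f\le F_0$.

**Assumption 3.** $\|\nabla f_s(\mathbf x)-\nabla f(\mathbf x)\|\le\varsigma$ for all $s$ and $\mathbf x$.

**Assumption 4.** The variables $\delta_t^s\sim{\rm Bernoulli}(p_t^s)$, with deterministic $p_t^s>0$, are independent of each other and of the chain.

### 3.2 Main Results

Put $p^s:=\min_{t<T}p_t^s$ and $K_s:=\tau+1/p^s$. For $n>0$, define

$$\mathcal E(n):=\min_{B\subseteq\mathcal S}\Big\{\pi(B)^2+\sum_{s\notin B}\min\Big\{\frac{\pi(s)K_s}{n},\frac{K_s^2}{n^2}\Big\}\Big\},\tag{2}$$

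$$\mathcal R(T):=\inf_{n>0}\Big\{\frac{LF_0\,n}{T}+\varsigma^2\mathcal E(n)\Big\}.\tag{3}$$

The function $\mathcal E$ is non-increasing, is at most $1$, and tends to $0$.

**The weight rule.** Fix an integer $n\ge1$ and a minimizer $B$ in (2). Let $r_s:=1/(16K_s)$.

1. When the token holder $s$ is available, it becomes *selected* with probability $r_s/p_t^s$, using a private coin.
2. Time is divided into cycles of $4n$ iterations, indexed locally by $t=-3n,\dots,n-1$. All weights are zero for $t<0$.
3. For $0\le t<n$, a selected node $s\notin B$ proposes the weight
$$\pi(s)\,a_t^s+O_s^*/r_s.\tag{4}$$
Here $a_t^s$ is the time since its previous selection, capped at $n$ (and equal to $n$ if there was none). The bit $O_s^*$ equals $1$ if $s$ was not selected during $[-2n,-n)$. All other proposals are zero.
4. The weight used is the proposal, reduced if necessary so that the total weight of the cycle is at most $2n$.

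Each node stores a timestamp and a bit, and the token carries two counters. The rule depends on $M$ only through $\pi$ and $\tau$.

**Theorem 1.** *Let Assumptions 1–4 hold, with any initial state. If $\mathcal E(n)\le c_0$, then Algorithm 1 with the rule above and $\gamma=1/(10Ln)$ satisfies, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2\lesssim\frac{LF_0\,n}{T}+\varsigma^2\mathcal E(n).$$

*Proof ideas.* The first term of (4) telescopes, except for the weight lost to the cap. In stationarity, the second term restores this loss on average. The remaining error is mostly a combination of events of the form "$s$ is not selected during an interval". Selections are so sparse that these events have essentially the variance they would have if the nodes were independent (Lemma 2). Appendix A gives the details. □

**Corollary 1.** *If $\mathcal R(T)\le c_0\varsigma^2/2$, then a suitable $n$ gives $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\lesssim\mathcal R(T)$.*

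Call a weight sequence *admissible* if $0\le\gamma w_t^s\le1/L$ for all $t$ and $s$. Our weights are admissible. Given a chain $M$, let $\mathcal R_M(T)$ denote (3) with $K_s$ replaced by

$$K_s^M:=\max\{1/p^s,\ 1/(1-M(s,s))\}.$$

**Theorem 2.** *Let $M$ be any chain satisfying Assumption 1 with $\max_s\pi(s)\le1/2$, started from $\pi$. Let Assumption 4 hold with $p_t^s=p^s$. For all $L,F_0,\varsigma>0$ and $T\ge1$, there are functions on $\mathbb R^{S+2}$ satisfying Assumptions 2 and 3, with $\mathbf x_0=0$, for which the following holds. With probability at least $1/2$, simultaneously for all admissible weight sequences,*

$$\min_{0\le t\le T}\|\nabla f(\mathbf x_t)\|^2\ge c_1\min\{LF_0,\mathcal R_M(T)\}.$$

**Corollary 2.** *Fix $\tau$, time-invariant rates $\{p^s\}$, and $\pi$ with $\max_s\pi(s)\le1/2$. If $\mathcal R(T)\le\min\{LF_0,c_0\varsigma^2/2\}$, then*

$$\inf_{\text{admissible rules}}\ \sup_{M,\{f_s\}}\ \frac1T\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\asymp\mathcal R(T).$$

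*The supremum is over all instances satisfying Assumptions 1–4 with $\tau_{\rm mix}\le\tau$. The same holds for the criterion $\mathbb E\min_{t\le T}\|\nabla f(\mathbf x_t)\|^2$.*

The condition on $\mathcal R(T)$ excludes two coarse regimes. At accuracy of order $LF_0$, the initial point already suffices. At accuracy of order $\varsigma^2$, the bias needs no correction.

### 3.3 Implications

**The least available node does not set the rate.** Taking $B=\emptyset$ gives

$$\mathcal R(T)\lesssim\min\Big\{\Big(\frac{LF_0\varsigma^2\sum_s\pi(s)K_s}{T}\Big)^{1/2},\ \Big(\frac{LF_0\varsigma\,(\sum_sK_s^2)^{1/2}}{T}\Big)^{2/3}\Big\}.\tag{5}$$

For a fixed network and large $n$, we have $\mathcal E(n)=\sum_sK_s^2/n^2$. The second expression is therefore the exact order for large $T$.

**Equal rates.** If $\pi$ is uniform and $K_s=K$, then $\mathcal E(n)\asymp\min\{1,K/n,SK^2/n^2\}$. In this case (5) is the exact order whenever it is below $\varsigma^2$.

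**Many rarely available nodes.** Let $LF_0=\varsigma^2=1$, $\tau=\mathcal O(1)$ and $S\ge T$. Take $\pi$ uniform and $p^s=(s/S)^{1/\alpha}$ for $s=1,\dots,S$, where $0<\alpha<1$. Constants in this example may depend on $\alpha$.

For $1\le n\le S$, ignoring the least available fraction $b\in[1/S,1/2]$ of the nodes costs order $b^2+b^{1-1/\alpha}/n$ in (2). Hence

$$\mathcal E(n)\asymp n^{-2\alpha/(1+\alpha)},\qquad\mathcal R(T)\asymp T^{-2\alpha/(1+3\alpha)}.$$

Every exponent in $(0,1/2)$ is thus optimal for some availability profile.

### 3.4 Comparisons with Related Works

**Comparison with Anonymous (2026).** Take $\tau=\tau_{\rm mix}$. For time-varying rates and $w_t^s=1/p_t^s$, their Theorem 1 has the error term $\gamma L\varsigma^2\max_sK_s$. Ours is at most of order $\gamma L\varsigma^2\sum_sK_s\min\{\pi(s),\gamma LK_s\}$.

For time-invariant rates and arbitrary fixed weights, let $u_s:=p^sw^s/\sum_{s'}\pi(s')p^{s'}w^{s'}$. Their Corollary 1 can be written as

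$$\frac{LF_0A}{T}+\Big(\frac{LF_0A\varsigma^2}{T}\Big)^{1/2}+\Phi^2,$$

where

$$A=\max_su_s\cdot\Big(\max_s\frac{u_s^2}{p^s}+\tau\max_su_s\Big),\qquad\Phi=\varsigma\sum_s\pi(s)|u_s-1|.$$

The set $B=\{s:u_s<1/2\}$ satisfies $\pi(B)\le\Phi/\varsigma$, and $K_s\le4A$ outside $B$. Consequently, for every choice of weights,

$$\mathcal R(T)\le4(LF_0A\varsigma^2/T)^{1/2}+\Phi^2.$$

In the power-law example, the same two inequalities show that their bound is at least of order $\min_b\{b^2+(b^{-1/\alpha}/T)^{1/2}\}$. This gives the last row of Table 1.

**Table 1:** Rates for $LF_0=\varsigma^2=1$, in the range of Corollary 2.

| Setting | Bound of Anonymous (2026), best fixed weights | Optimal rate (this work) |
|---|---|---|
| Fixed network, large $T$ | $(\max_sK_s/T)^{1/2}$ | $(\sum_sK_s^2)^{1/3}\,T^{-2/3}$ |
| Uniform $\pi$, equal rates | $(K/T)^{1/2}$ | $\min\{(K/T)^{1/2},(\sqrt S K/T)^{2/3}\}$ |
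| Power-law rates, $S\ge T$ | $T^{-2\alpha/(1+4\alpha)}$ | $T^{-2\alpha/(1+3\alpha)}$ |

**Comparison with methods that store gradients.** MC-SAG (Even, 2023) and RMISO (Powell & Lyu, 2024) keep a gradient or a surrogate at every node. Under full availability they attain $\mathcal O(1/T)$, with a hitting-time or target-time constant that is at least of order $S$. They are not instances of Algorithm 1. Theorem 2 shows that admissible weights cannot reproduce their rate.

## 4 CONCLUSION

Formula (3) is the minimax rate of Markovian SGD with intermittent node availability. Like inverse-probability correction, our rule needs the availability rates, and we have not optimized its constants. The upper bound allows time-varying rates, while optimality is proved for time-invariant rates and admissible weights. Negative steps, steps above $1/L$, and dimensions much smaller than $S$ are not covered by the lower bound.

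## REFERENCES

- D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.
- Anonymous. Understanding the bias of Markov chain SGD with intermittent node availability. Submitted to ICLR 2027, 2026.
- A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.
- R. Crump, V. J. Hotz, G. Imbens, and O. Mitnik. Dealing with limited overlap in estimation of average treatment effects. *Biometrika*, 2009.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.
- D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.
- A. Koloskova, N. Doikov, S. Stich, and M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. *ICML*, 2024.
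- D. Levin and Y. Peres. *Markov Chains and Mixing Times*. AMS, 2017.
- K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability*, 1996.
- K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.
- W. Powell and H. Lyu. Stochastic optimization with arbitrary recurrent data sampling. *ICML*, 2024.
- P.-M. Samson. Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Annals of Probability*, 2000.
- S. Wang and M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. *ICLR*, 2024.
- M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su. Efficient federated learning against heterogeneous and non-stationary client unavailability. *NeurIPS*, 2024.
- M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su. Resilience beyond stationary client unavailability: unlocking efficient and unbiased federated learning. arXiv:2609.04763, 2026.

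# APPENDIX

## A PROOF OF THEOREM 1

### A.1 Preliminaries

We use three standard facts (Levin & Peres, 2017, Chapters 1 and 4; Aldous & Fill, 2002, Section 2.2).

- $D(k)\le2^{-\lfloor k/\tau\rfloor}$, so $\sum_{k\ge0}D(k)\le2\tau$.
- The mean return time to $s$ is $1/\pi(s)$.
- The mean hitting time of $s$ from $s'$ equals $\pi(s)^{-1}\sum_{k\ge0}(M^k(s,s)-M^k(s',s))$. It is therefore at most $4\tau/\pi(s)$.

To complete the last cycle, extend the run beyond $T$ with $p_t^s=p^s$.

Let $\chi_t^s$ indicate that $s$ holds the token and is selected at time $t$. Given the token's path, the selections are independent, with probabilities $r_{s_t}$. In particular, their law does not depend on how $p_t^s$ varies in time.

For an integer interval $J$, put $O_s(J):=\prod_{t\in J}(1-\chi_t^s)$. In the local time of a cycle,

$$a_t^s=\sum_{i=t-n+1}^{t}O_s([i,t)),\qquad O_s^*=O_s([-2n,-n)).$$

Let $\hat\eta_t$ be the weight proposed at local time $t$, and let $\eta_t=\delta_t^{s_t}w_t^{s_t}$ be the weight used. For a family of vectors $g=(g_s)$ and $0\le t\le n$, define

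$$Y_t(g):=\sum_{k=0}^{t-1}\eta_kg_{s_k}-t\sum_s\pi(s)g_s.$$

Define $\hat Y_t(g)$ in the same way from $\hat\eta$. We write $\mathbf 1$ for the scalar family $g_s=1$.

We will also use

$$n^2\mathcal E(n)\ge\tfrac14\min\{n,\tau\}^2\gtrsim 1+n^2D(n).\tag{6}$$

The first inequality is immediate if $\pi(B)\ge1/2$. Otherwise it follows from $\sum_{s\notin B}K_s\min\{n\pi(s),K_s\}\ge\tau\min\{n/2,\tau\}$.

### A.2 Supporting Lemmas

**Lemma 1.** *Let $h_s:=K_s/\pi(s)$. Conditionally on any history before $J$, the probability that $O_s(J)=1$ is at most $2^{-\lfloor|J|/(41h_s)\rfloor}$.*

*Proof.* From any state, the mean waiting time for a selection of $s$ is at most $(4\tau+1/r_s)/\pi(s)\le20h_s$. By Markov's inequality, a block of $\lceil40h_s\rceil\le41h_s$ iterations contains a selection with conditional probability at least $1/2$. Apply this to consecutive blocks. □

**Lemma 2.** *Let $X=\sum_s\sum_Jc_{s,J}O_s(J)$ be a finite sum with deterministic vector coefficients. Then*

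$$\mathbb E\|X-\mathbb EX\|^2\lesssim\sum_s\sigma_s^2,\qquad\sigma_s:=\sum_J\|c_{s,J}\|\,(\mathbb EO_s(J))^{1/2}.$$

*Proof.* Given the path $\mathbf s$, the inner sums are independent across nodes. By Minkowski's inequality, the expected conditional variance is at most $\sum_s\sigma_s^2$. It remains to bound the variance of

$$\bar X(\mathbf s):=\mathbb E[X\mid\mathbf s]=\sum_{s,J}c_{s,J}\,e^{-\alpha_sV_s(J)}.$$

Here $V_s(J)$ counts the visits to $s$ during $J$, and $\alpha_s:=-\ln(1-r_s)\le1/(8\tau)$.

*Influence of one visit.* Define

$$\omega_j(\mathbf s):=\alpha_{s_j}\sum_{J\ni j}\|c_{s_j,J}\|\,e^{-\alpha_{s_j}V_{s_j}(J)}.$$

For $V\ge V'$, we have $e^{-\alpha V'}-e^{-\alpha V}\le e^{\alpha(V-V')}\alpha(V-V')e^{-\alpha V}$. Suppose that two paths agree outside a set $I$ of times. For each pair $(s,J)$, charge the difference to the visits during $I\cap J$ of the path that has more of them. This gives

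$$\|\bar X(\mathbf s)-\bar X(\mathbf s')\|\le e^{|I|/(8\tau)}\sum_{j\in I}\big(\omega_j(\mathbf s)+\omega_j(\mathbf s')\big).\tag{7}$$

Minkowski's inequality over $j$, together with $xe^{-x}\le1$, gives

$$\sum_{j:s_j=s}\omega_j^2\le\Big(\alpha_s\sum_J\|c_{s,J}\|\sqrt{V_s(J)}\,e^{-\alpha_sV_s(J)}\Big)^2\le\alpha_s\Big(\sum_J\|c_{s,J}\|e^{-\alpha_sV_s(J)/2}\Big)^2.$$

Since $\mathbb Ee^{-\alpha_sV_s(J)}=\mathbb EO_s(J)$, Minkowski's inequality in $L^2$ yields

$$\tau\sum_j\mathbb E\omega_j^2\le\sum_s\sigma_s^2.\tag{8}$$

*Coupling.* Divide the relevant times into blocks $0,1,\dots$ of length $\tau$. Let $\mathcal H_b$ be generated by the path before block $b$, with $\mathcal H_0$ trivial. Put $\Delta_b:=\mathbb E[\bar X\mid\mathcal H_{b+1}]-\mathbb E[\bar X\mid\mathcal H_b]$.

For fixed $b$, construct a second path $\mathbf s'$ as follows.

- It equals $\mathbf s$ before block $b$, and it is a conditionally independent copy on block $b$.
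- On each later block, couple the two final states maximally and fill in the other states from their conditional laws.
- Once such a coupling succeeds, let the paths move together.

Each path has the original law and is Markov in the joint block filtration. Therefore $\Delta_b=\mathbb E[\bar X(\mathbf s)-\bar X(\mathbf s')\mid\mathcal H_{b+1}]$.

Each coupling attempt succeeds with probability at least $1-2D(\tau)\ge1/2$. If $m$ is the number of attempts, the paths agree outside blocks $b,\dots,b+m$, and $\mathbb P(m\ge i\mid\mathcal H_{b+1})\le2^{1-i}$. Hence

$$\mathbb E\big[e^{(m+1)/4}\mathbb 1_{\{m\ge i\}}\mid\mathcal H_{b+1}\big]\lesssim(e^{1/4}/2)^i\le0.9^{2i}.$$

By (7) and the conditional Cauchy–Schwarz inequality,

$$\|\Delta_b\|_{L^2}\lesssim\sum_{i\ge0}0.9^i\Big(\tau\sum_{j\in\text{block }b+i}\mathbb E\omega_j^2\Big)^{1/2}.$$

Squaring and summing over $b$ gives $\sum_b\mathbb E\|\Delta_b\|^2\lesssim\tau\sum_j\mathbb E\omega_j^2$. The $\Delta_b$ are orthogonal, so (8) completes the proof. □

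In the next two lemmas, expectations are conditional on the history at the start of a cycle. The family $g$ is fixed by that history and satisfies $\max_s\|g_s\|\le1$.

**Lemma 3.** *For $0\le t\le n$, we have $\mathbb E\|Y_t(g)\|^2\lesssim n^2\mathcal E(n)$.*

*Proof.* The total weight removed in step 4 of the rule is $(\sum_k\hat\eta_k-2n)_+\le|\hat Y_n(\mathbf 1)|$. Thus

$$\|Y_t(g)\|\le\min\{3n,\ \|\hat Y_t(g)\|+|\hat Y_n(\mathbf 1)|\}.$$

It suffices to prove $\mathbb E\min\{\|\hat Y_t(g)\|,n\}^2\lesssim n^2\mathcal E(n)$ for all such $g$ and $t$.

Let $J_k:=[k-n+1,k+1)$. Summing $\chi_k^sO_s([i,k))=O_s([i,k))-O_s([i,k+1))$ over $i$ gives

$$\chi_k^sa_k^s=1+a_k^s-a_{k+1}^s-O_s(J_k).$$

Therefore $\hat Y_t(g)=-t\sum_{s\in B}\pi(s)g_s+X+X'$, where

$$X:=\sum_{s\notin B}\pi(s)g_s\Big(a_0^s-a_t^s+\sum_{k=0}^{t-1}\big(O_s^*-O_s(J_k)\big)\Big),$$

$$X':=\sum_{k=0}^{t-1}\sum_{s\notin B}O_s^*\,g_s\Big(\frac{\chi_k^s}{r_s}-\pi(s)\Big).$$

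The first term of the decomposition has norm at most $n\pi(B)$.

*The term $X$.* It depends only on times from $-2n$ onward. Replacing the law of $s_{-2n}$ by $\pi$ changes $\mathbb E\min\{\|X\|,n\}^2$ by at most $n^2D(n)$.

Under the stationary law, $\mathbb EO_s(J)=o_s(|J|)$ for a non-increasing function $o_s$. Hence $\mathbb EX=0$. Lemmas 2 and 1 give

$$\mathbb E\|X\|^2\lesssim\sum_{s\notin B}\pi(s)^2\Big(\sum_{j=0}^{n-1}\sqrt{o_s(j)}\Big)^2\lesssim\sum_{s\notin B}\min\{n\pi(s),K_s\}^2\le n^2\mathcal E(n).$$

*The term $X'$.* Condition further on the history at time $-n$. This fixes $\varphi_s:=O_s^*g_s\mathbb 1_{\{s\notin B\}}$. Replace the law of $s_0$ by $\pi$, again at cost $n^2D(n)$.

The selection coins then contribute variance at most $n\sum_s\pi(s)\|\varphi_s\|^2/r_s$. The conditional mean given the path is $\sum_{k<t}(\varphi_{s_k}-\mathbb E_\pi\varphi)$. The covariance of two of its terms at lag $j$ is at most $2D(j)\sum_s\pi(s)\|\varphi_s\|$, so its second moment is at most $8n\tau\sum_s\pi(s)\|\varphi_s\|$.

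The two contributions total $\lesssim n\sum_{s\notin B}\pi(s)K_sO_s^*$. By Lemma 1, $\mathbb EO_s^*\lesssim\min\{1,h_s/n\}$. The expectation of this total is therefore $\lesssim n^2\mathcal E(n)$.

Finally, (6) absorbs both replacement costs. □

The weights are correlated with the errors $Y_t$. The next lemma handles this by a pathwise argument.

**Lemma 4.** $\big\|\sum_{t=0}^{n-1}\eta_t\|Y_t(g)\|\big\|_{L^2}\lesssim n^2\sqrt{\mathcal E(n)}$.

*Proof.* Write $Y_t=Y_t(g)$ and $y_t=Y_t(\mathbf 1)$. Then $y_0=0$, $y_{t+1}=y_t-1+\eta_t$, $|y_n|\le n$, and $\|Y_{t+1}-Y_t\|\le\eta_t+1$. Summation by parts gives

$$\sum_{t<n}(\eta_t-1)\|Y_t\|\le n\|Y_n\|+\sum_{t<n}(\eta_t+1)|y_{t+1}|.$$

The function $\psi(y)=y|y|$ satisfies $\psi(b)-\psi(a)\ge(b-a)|b|/2$ for $b\ge a$. It also satisfies $\psi(y)-\psi(y-1)\le2|y|+1$. Hence

$$\sum_{t<n}\eta_t|y_{t+1}|\le2\sum_{t<n}\big(\psi(y_{t+1})-\psi(y_t-1)\big)\le2n|y_n|+\sum_{t<n}(4|y_t|+2).$$

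Combine the two displays, take $L^2$ norms, and apply Lemma 3 and (6). □

### A.3 Proof of Theorem 1

**Step 1: The error within a cycle.** Condition on the history at the start of a cycle. Let $\mathbf z$ be the current iterate, which does not move before local time $0$. Put $G:=\|\nabla f(\mathbf z)\|$ and $g_s:=\nabla f_s(\mathbf z)$, so that $\|g_s\|\le G+\varsigma$.

For $0\le t\le n$, define $\mathbf e_t$ by $\mathbf x_t-\mathbf z=-\gamma(t\nabla f(\mathbf z)+\mathbf e_t)$. Let $\Xi:=L\sum_{k=0}^{n-1}\eta_k\|\mathbf x_k-\mathbf z\|$. Smoothness and $\gamma Ln=1/10$ give

$$\|\mathbf e_t\|\le\|Y_t(g)\|+\Xi,\qquad L\|\mathbf x_t-\mathbf z\|\le\tfrac1{10}\big(G+\|\mathbf e_t\|/n\big).\tag{9}$$

Multiply the second inequality by $\eta_t$ and sum over $t$. Using the first inequality and $\sum_t\eta_t\le2n$, we obtain

$$\Xi\le\frac{nG}{4}+\frac1{8n}\sum_{t<n}\eta_t\|Y_t(g)\|.$$

Lemmas 3 and 4 now give $\|\mathbf e_t\|_{L^2}/n\le G/4+C\sqrt{\mathcal E(n)}(G+\varsigma)$. Choose $c_0\le1/2$ so that $C\sqrt{c_0}\le1/4$. Then

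$$\mathbb E\|\mathbf e_t\|^2/n^2\le G^2/2+2C^2\varsigma^2\mathcal E(n).\tag{10}$$

**Step 2: Descent.** Since $\gamma nL\le1$, smoothness gives

$$f(\mathbf x_n)\le f(\mathbf z)-\frac{\gamma n}2\Big(G^2-\frac{\|\mathbf e_n\|^2}{n^2}\Big).$$

Insert (10) and sum over $Q=\lceil T/(4n)\rceil$ cycles. If $G_q$ is the value of $G$ in cycle $q$, then

$$\sum_q\mathbb EG_q^2\lesssim LF_0+Q\varsigma^2\mathcal E(n).$$

**Step 3: All iterates.** By (9) and (10), every iterate of cycle $q$ satisfies $\mathbb E\|\nabla f(\mathbf x_t)\|^2\lesssim\mathbb EG_q^2+\varsigma^2\mathcal E(n)$. Returning to global time,

$$\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\lesssim nLF_0+nQ\varsigma^2\mathcal E(n).$$

If $T>3n$, then $nQ\le T$ and the theorem follows. If $T\le3n$, every iterate equals $\mathbf x_0$, and $\|\nabla f(\mathbf x_0)\|^2\le2LF_0\le6LF_0n/T$. □

### A.4 Proof of Corollary 1

Choose a real $n$ for which the expression in (3) is at most $2\mathcal R(T)$. Then $\mathcal E(n)\le c_0\le1/2$.

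For $n<1$, we would have $\mathcal E(n)\ge\min_b\{b^2+1-b\}=3/4$. Hence $n\ge1$. Apply Theorem 1 with $\lceil n\rceil\le2n$, using the monotonicity of $\mathcal E$. □

## B PROOF OF THEOREM 2

In this proof, $K_s$, $\mathcal E$ and $\mathcal R=\mathcal R_M(T)$ refer to the values $K_s^M$. Set

$$n:=\frac{T\mathcal R}{2LF_0},\qquad\epsilon^2:=c_1\min\{LF_0,\mathcal R\},\qquad\rho:=\frac{2\epsilon}{\varsigma}.$$

By (3), $\varsigma^2\mathcal E(n)\ge\mathcal R/2$. Therefore

$$\rho^2\le8c_1\mathcal E(n)\le8c_1.\tag{11}$$

We take $c_1$ sufficiently small throughout. The instance is a long slope with barriers that can be crossed only while the accumulated sampling error is $\mathcal O(\rho)$.

**Step 1: The heterogeneity vectors.** Define

$$\mathcal S_0:=\{s:K_s>n\pi(s)\},\qquad\mathcal E_1:=\sum_s\min\{\pi(s),K_s/n\}^2.$$

If $\mathcal S_0$ is empty, put $m=0$ and $\mu=0$. Otherwise, continuity and monotonicity give a unique $m\in(0,1]$ such that

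$$m=\sum_s\pi(s)\mu_s,\qquad\mu_s:=\mathbb 1_{\{s\in\mathcal S_0\}}\min\{1,K_s/(nm)\}.$$

Taking $B=\{s:\mu_s=1\}$ in (2) gives the first inequality below. The second follows from the definition of $\mu$:

$$\mathcal E(n)\le2m^2+\mathcal E_1,\qquad\sum_s\frac{\pi(s)\mu_s^2}{K_s}\le\frac1n.\tag{12}$$

Let $e_s$ be the standard basis of $\mathbb R^S$, and put $v_s:=(e_s-\pi,\ \mu_s-m)\in\mathbb R^{S+1}$. Then $\sum_s\pi(s)v_s=0$. Since $\pi(s)\le1/2$, we also have $1/2\le\|v_s\|\le\sqrt3$.

**Step 2: The objective.** Fix three functions.

- $H(r)=r^2/2$ for $|r|\le1$, and $H(r)=|r|-1/2$ otherwise.
- $b\ge0$ is smooth and $20$-periodic, with $b'=9$ on $[2,8]$.
- $\vartheta$ is smooth and non-decreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

For $u\in\mathbb R$, $z\in\mathbb R^{S+1}$ and a parameter $U>0$, define

$$\Psi(u,z):=H(U-u)+H(\|z\|)+b(u)\vartheta(\|z\|).$$

There is a universal $\ell\ge1$ such that $\Psi$ is $\ell$-smooth, $\|\nabla\Psi\|\le\ell$, and $\nabla_z\Psi=\kappa z$ with $0\le\kappa=\kappa(u,z)\le\ell$. Moreover, $\Psi\ge0$ and $\Psi(0,0)\le U$.

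If $u\le U-1$, then $\|\nabla\Psi\|\ge1$. Indeed, $\partial_u\Psi=-1$ when $\|z\|\le1$, and $\|\nabla_z\Psi\|\ge1$ otherwise.

Take $U:=LF_0/(\ell\epsilon^2)$ and

$$f_s(\mathbf x):=\frac{\ell\epsilon^2}{L}\Psi\Big(\frac{L\mathbf x}{\ell\epsilon}\Big)-\frac\varsigma2\langle(0,v_s),\mathbf x\rangle.$$

Assumptions 2 and 3 hold.

Fix any admissible weight sequence. Write $(u_t,z_t):=L\mathbf x_t/(\ell\epsilon)$ and $\nu_t:=\rho z_t$. Call $\lambda_t:=L\gamma\delta_t^{s_t}w_t^{s_t}/\ell\in[0,1/\ell]$ the *size* of step $t$. The iteration becomes

$$u_{t+1}=u_t-\lambda_t\partial_u\Psi(u_t,z_t),\qquad\nu_{t+1}=(1-\lambda_t\kappa_t)\nu_t+\lambda_tv_{s_t}.\tag{13}$$

By (11), $\|\kappa_t\nu_t\|\le\ell\rho\le1/8$. Hence

$$|u_{t+1}-u_t|\le1,\qquad\tfrac38\lambda_t\le\|\nu_{t+1}-\nu_t\|\le2\lambda_t.$$

Call step $t$ *good* if $\|\nu_t\|\le2\rho$ and $\lambda_t\le32\rho$. A good step satisfies $\|\nu_{t+1}\|\le66\rho$. Let $\Lambda$ be the total size of the good steps before time $T$.

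**Step 3: Reaching a small gradient requires $\Lambda\ge U/360$.** A *barrier* is an interval $20j+[2,8]$ contained in $[0,U-1]$. Put $W_t:=u_t-4\min\{\|\nu_t\|,1\}$. When $u_t$ lies in a barrier, $u_{t+1}-u_t=\lambda_t(1-9\vartheta(\|z_t\|))$. There are three cases.

- If $\|\nu_t\|>2\rho$, then $W_{t+1}-W_t\le-8\lambda_t+8\lambda_t=0$.
- If $\|\nu_t\|\le2\rho$ and $\lambda_t>32\rho$, then $\min\{\|\nu\|,1\}$ increases by at least $3\lambda_t/8-4\rho\ge\lambda_t/4$. Again $W_{t+1}\le W_t$.
- If the step is good, then $W_{t+1}-W_t\le9\lambda_t$.

Consider the first exit from a barrier to the right, and the last entrance from the left before that exit. Between these times $u$ increases by at least $5$, so $W$ increases by at least $1$. Crossing the barrier therefore requires good steps of total size at least $1/9$, all starting inside it.

If $\|\nabla f(\mathbf x_t)\|<\epsilon$ for some $t\le T$, then $u_t>U-1$, so every barrier has been crossed. For small $c_1$ we have $U\ge18$, and there are at least $U/40$ barriers. Thus $\Lambda\ge U/360$.

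**Step 4: The sampling process limits $\Lambda$.** A *sojourn* is a maximal interval of $[0,T)$ during which the token stays at one node. It is *active* if the node is available at least once during it.

Let $N_s$ count the active sojourns at $s$, excluding the sojourn that contains time $0$. It is at most the number of available visits to $s$, and at most the number of entrances to $s$. By stationarity,

$$\mathbb EN_s\le T\pi(s)\min\{p^s,1-M(s,s)\}=T\pi(s)/K_s.\tag{14}$$

We show that $\Lambda\le\bar\Lambda$, where $\bar\Lambda$ depends only on the counts $N_s$ and satisfies $\mathbb E\bar\Lambda\le8(T/n+2)$.

*Case 1: $m^2<16\mathcal E_1$.* By (12), $\mathcal E(n)\le33\mathcal E_1$. Put $\zeta_s:=\min\{\pi(s),K_s/n\}/(2\ell)$.

Fix $s$. Split time into at most $2N_s+3$ intervals, so that in each interval the non-zero steps are either all made by $s$ or all made by other nodes. On one such interval, (13) shows that a suitably signed coordinate $\xi_t=\pm\nu_t(s)$ obeys

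$$\xi_{t+1}=(1-\lambda_t\kappa_t)\xi_t+\lambda_ta,\qquad a\in\{\pi(s),1-\pi(s)\}.$$

Here $a\ge\pi(s)$, $\lambda_t\kappa_t\le1$ and $\kappa_t\zeta_s\le\pi(s)/2$. While $\xi_t\le\zeta_s$, a step increases it by at least $\lambda_t\pi(s)/2$. Once it exceeds $\zeta_s$, it stays above $\zeta_s$. So the steps for which both endpoints of coordinate $s$ lie in $[-\zeta_s,\zeta_s]$ have total size at most $4\zeta_s/\pi(s)$ per interval.

By (11), every good step satisfies

$$\|\nu_t\|^2+\|\nu_{t+1}\|^2\le4360\rho^2\le\tfrac12\sum_s\zeta_s^2.$$

At such a step, the coordinates with both endpoints in their bands therefore carry at least half of $\sum_s\zeta_s^2$. Summing over good steps gives

$$\Lambda\le\bar\Lambda:=\frac{8}{\sum_s\zeta_s^2}\sum_s\zeta_s^2\,\frac{\zeta_s(2N_s+3)}{\pi(s)}.$$

By (14), $\mathbb E\bar\Lambda\le8(T/n+2)$.

*Case 2: $m^2\ge16\mathcal E_1$.* Now $\mathcal E(n)\le3m^2$ and $\sum_{s\in\mathcal S_0}\pi(s)^2\le\mathcal E_1\le m^2/16$.

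Group consecutive sojourns into stretches. Close a stretch as soon as the sum of $\mu_s^2$ over its active sojourns reaches $1$. The number of stretches is at most $\bar\Lambda:=2+\sum_sN_s\mu_s^2$. By (12) and (14), $\mathbb E\bar\Lambda\le2+T/n$.

Let $A$ be the set of nodes with an active sojourn in a given stretch. The restriction $\mu_A$ of $\mu$ to $A$ satisfies $\|\mu_A\|^2\le2$. For every probability vector $q$ supported on $A$,

$$\begin{aligned}m&=\langle\mu,\pi-q\rangle+\langle\mu_A,q-\pi\rangle+\langle\mu_A,\pi\rangle\\&\le|\langle\mu,q-\pi\rangle|+\sqrt2\,\|q-\pi\|+\tfrac{\sqrt2}{4}m\\&\le\sqrt3\,\Big\|\sum_sq_sv_s\Big\|+\tfrac{\sqrt2}{4}m.\end{aligned}$$

Hence $\|\sum_sq_sv_s\|\ge m/3$.

If the stretch contains good steps, let $\Lambda'$ be the total size of all steps from its first good step through its last. Summing (13) over this range gives

$$68\rho\ge\Lambda'(m/3-\ell\rho).$$

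By (11), $\rho\le m/(3(68+\ell))$ for small $c_1$, so $\Lambda'\le1$. Summing over stretches gives $\Lambda\le\bar\Lambda$.

**Step 5: Conclusion.** By Markov's inequality, with probability at least $1/2$,

$$\bar\Lambda\le16\Big(\frac Tn+2\Big)\le\frac{64LF_0}{\min\{LF_0,\mathcal R\}}=64\ell c_1U<\frac U{360}.$$

This event does not depend on the weights. On it, Step 3 shows that no admissible sequence produces an iterate with gradient norm below $\epsilon$. □

**Proof of Corollary 2.** The upper bound is Corollary 1. For the lower bound, take

$$M=4^{-1/\tau}I+(1-4^{-1/\tau})\mathbf 1\pi^{\mathsf T}.$$

This chain has $D(\tau)\le1/4$ and $1-M(s,s)\le(\ln4)/\tau$. Thus $K_s^M\ge K_s/3$.

The function $\mathcal E$ is non-decreasing in each $K_s$, and dividing every $K_s$ by $3$ replaces $\mathcal E(n)$ by $\mathcal E(3n)$. It follows that $\mathcal R_M(T)\ge\mathcal R(T)/3$. Theorem 2 gives the lower bound for the best iterate, and hence also for the average. □
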